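\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CET}{C^{(0)}_{\mathrm{ET}}}
\newcommand{\Cun}{C^{(0)}_{\mathrm{unassisted}}}
\newcommand{\Icut}{I^{(0)}_{\mathrm{cut}}}
\newcommand{\Ibc}{I^{(0)}_{\mathrm{broadcast}}}
\newcommand{\Iind}{I_{\mathrm{ind}}}
\newcommand{\E}{\mathbb{E}}

\title{By How Much Can Quantum Entanglement Increase the Capacity of a Zero-Delay Relay Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give sharp results on the gain from entanglement between the sender and the relay of a classical zero-delay relay channel. Mizrahi and Pereg proved a gain of at least $12.5\%$ for a channel built from the magic-square game, and left its unassisted capacity open. First, we show that this capacity equals $\log(2+7\cdot3^{-18/7})$, with an exponential strong converse. The gain is therefore $24.59\ldots\%$. The capacity formula extends to every game, with at least three questions per player, whose best classical strategy loses on exactly one question pair. Second, we consider all finite zero-delay relay channels. Let $N$ be the smaller of the relay's input and observation alphabet sizes. The assisted capacity is at most $N$ times the classical broadcast-cut bound, and at most $N$ times the unassisted capacity plus $N\log N$. For every $N\geq2$, the factor $N$ is optimal in both bounds when the other alphabets may grow. In particular, with three possible relay observations, as in the magic-square channel, entanglement can exceed the cutset bound by nearly $200\%$.
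\end{abstract}

\section{Introduction}

In a relay channel, a sender transmits $X$, a relay observes $Y_r$ and transmits $X_r$, and a destination observes $Y$. The model of van der Meulen \cite{vdM} lets the relay react to an observation only in later channel uses. In the zero-delay model of El Gamal and Hassanpour \cite{EH,EHM}, the relay may react within the same channel use. This paper concerns the zero-delay model.

Entanglement between transmitters is known to help in several classical networks. Quek and Shor \cite{QS} and Leditzky et al.\ \cite{LALS} obtained gains from channels that are built from nonlocal games. For the multiple access channel (MAC), this approach was developed further in \cite{SLSS,PDB}. Yao and Jafar \cite{YJ1} studied MACs in which each transmitter causally observes its own state. They found a gain by a factor of about $2.1$ with two transmitters, and unbounded factors with three. They also showed that the largest gain for a MAC without state, when all terminals share non-signaling correlations, is a factor equal to the number of senders \cite{YJ1,YJ2}.

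The closest work is that of Mizrahi and Pereg \cite{MP}, who introduced a zero-delay relay channel based on the magic-square game. They showed that its capacity with entangled transmitters is $\CET=\log3$, and that its capacity without assistance satisfies
\begin{align}
1.2721\leq\Cun\leq\tfrac89\log3\simeq1.4089\,.
\label{eq:MP}
\end{align}
Their upper bound comes from the broadcast cut, so entanglement violates the causal cutset bound by at least $12.5\%$. They asked for the exact unassisted capacity and for a treatment of other games.

In this work, we determine the advantage in their example, and the largest factor by which the broadcast-cut bound $\Ibc$ can be violated. First, we close the gap in \eqref{eq:MP} by proving that
\begin{align}
\Cun=\log\left(2+7\cdot3^{-18/7}\right)\simeq1.2721\,.
\end{align}
This is the rate achieved in \cite{MP}, and our contribution is the converse. The converse applies to every game with at least three questions per player and no perfect classical strategy. It is tight whenever some classical strategy loses on a single question pair. Second, we show that every finite zero-delay relay channel satisfies
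\begin{align}
\CET\leq N\,\Ibc\qquad\text{and}\qquad\CET\leq N\left(\Cun+\log N\right),
\end{align}
where $N=\min\{|\mathcal X_r|,|\mathcal Y_r|\}$. We construct channels showing that the factor $N$ cannot be lowered, whichever of the two relay alphabets is the smaller one.

The exact capacity lies strictly below the cutset bound, so a different converse is needed. We use the fact that the relay of a game-based channel learns nothing about the message. This gives an optimization over independent inputs, as in Jafar's work on MACs with independent states \cite{Jafar}. The optimization is not concave, and we solve it by an explicit choice of output distribution. The channels that approach the factor $N$ are obtained by restricting the sender's questions to a random code, so that each classical relay response serves only a bounded number of questions well.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:model} describes the model. Section~\ref{sec:negative} contains the general upper bounds. Section~\ref{sec:exact} determines the exact capacity, and Section~\ref{sec:largest} shows that the factor $N$ is optimal. Section~\ref{sec:summary} discusses what remains open. Two technical proofs are placed in the appendices.

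\section{Basic Notation}
\label{sec:notation}

Alphabets are finite and Hilbert spaces are finite-dimensional. Logarithms are binary, except in Appendix~\ref{app:chord}. We write $[d]=\{1,\ldots,d\}$ and $x^i=(x_1,\ldots,x_i)$. The binary entropy function is $h_2$ and relative entropy is $D(\cdot\|\cdot)$. For a probability mass function (PMF) $p$ and a channel $W$, the input-output mutual information is $I(p,W)$. It is concave in $p$ and convex in $W$. Entropies that involve a quantum system are von Neumann entropies, for which we use strong subadditivity and data processing \cite{Wilde}.

We also use Hoeffding's inequality \cite{Hoeffding}: the average of $m$ independent $[0,1]$-valued variables exceeds its mean by $\tau$ or more with probability at most $e^{-2m\tau^2}$, and likewise for the lower tail.

\section{Coding With Entangled Transmitters}
\label{sec:model}

\subsection{Causal Coding}

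We use the model of \cite{MP}. A zero-delay relay channel is a memoryless channel of the form $P_{Y_r|X}\times P_{Y|XX_rY_r}$.

\begin{definition}
A $(2^{nR},n)$ code with entangled transmitters operates as follows.
\begin{itemize}
\item The sender, Alice, and the relay share a state $\Psi_{AG_0}$. The message $M$ is uniform on $[2^{nR}]$ and independent of this state.
\item Alice performs a measurement on $A$ that depends on $M$, with outcome $X^n$.
\item At time $i$, the relay observes $Y_{r,i}\sim P_{Y_r|X}(\cdot|X_i)$. If $Y_{r,i}=s$, it applies an instrument $\mathcal L^{(i)}_s$ to its memory $G_{i-1}$, which produces the transmission $X_{r,i}$ and a new memory $G_i$. The memory may store all past observations and transmissions.
\item The destination observes $Y_i\sim P_{Y|XX_rY_r}(\cdot|X_i,X_{r,i},Y_{r,i})$, and estimates $M$ by a function of $Y^n$.
\end{itemize}
\end{definition}

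The capacity $\CET$ is the supremum of the rates achievable with vanishing average error probability. In an unassisted code, $X^n$ is a function of $M$ and $X_{r,i}$ is a function of $Y_r^i$. The corresponding capacity is $\Cun$. Shared or private randomness does not improve such codes, since it can be fixed to its best value.

\subsection{Classical Bounds}

A \emph{relay function} is a map $t:\mathcal Y_r\to\mathcal X_r$. Let $\mathcal T$ be the set of these maps, and let
\begin{align}
W(y|x,t)=\sum_{s}P_{Y_r|X}(s|x)\,P_{Y|XX_rY_r}(y|x,t(s),s)\,.
\label{eq:W}
\end{align}
If the relay always uses the same function, then Alice sees an ordinary memoryless channel. This is instantaneous relaying, and it gives
\begin{align}
\Cun\geq\max_{t,\,p_X}I\big(p_X,W(\cdot|\cdot,t)\big)\,.
\label{eq:instantaneous}
\end{align}
In the other direction, the causal cutset bound \cite[Th.~2]{EHM}, in the form used in \cite{MP}, gives
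\begin{align}
\Cun\leq\Icut\leq\Ibc\,,
\label{eq:cutset}
\end{align}
where
\begin{align}
\Icut&=\max_{p_{UX}\,p_{X_r|UY_r}}\min\{I(UX;Y),\,I(X;YY_r|U)\}\,,\\
\Ibc&=\max_{p_X\,p_{X_r|Y_r}}I(X;YY_r)\,.
\end{align}
By convexity, the last maximum is attained with $X_r=t(Y_r)$ for some $t\in\mathcal T$.

\subsection{Game-Based Relay Channels}

A game has question sets $\mathcal Q_0,\mathcal Q_1$, answer sets $\mathcal A_0,\mathcal A_1$, and a winning set $\mathscr G\subseteq\mathcal Q_0\times\mathcal Q_1\times\mathcal A_0\times\mathcal A_1$. A classical strategy is a pair of maps $\mathcal Q_0\to\mathcal A_0$ and $\mathcal Q_1\to\mathcal A_1$. A strategy is \emph{perfect} if it wins with certainty on every question pair. A pseudo-telepathy game has a perfect entangled strategy and no perfect classical strategy.

\begin{definition}[see \cite{MP}]
\label{def:game}
In the relay channel based on $\mathscr G$, Alice sends $X=(q_0,a_0)$. The relay observes a uniform question $Y_r=q_1$, independent of $X$, and sends $X_r=a_1$. If $(q_0,q_1,a_0,a_1)\in\mathscr G$, then $Y=q_0$. Otherwise, $Y$ is uniform on $\mathcal Q_0$.
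\end{definition}

A perfect entangled strategy delivers $q_0$ without error, so in that case $\CET=\log|\mathcal Q_0|$.

\section{Negative Result}
\label{sec:negative}

\subsection{Upper Bounds}

The first theorem holds for all channels, including those where $Y_r$ depends on $X$.

\begin{theorem}
\label{thm:upper}
Consider a zero-delay relay channel, and let $N=\min\{|\mathcal X_r|,|\mathcal Y_r|\}$. Then,
\begin{align}
\CET&\leq N\,\Ibc\,,\label{eq:upper-bc}\\
\CET&\leq N\left(\Cun+\log N\right),\label{eq:upper-cap}\\
\CET&\leq(N+1)\,\Icut\,.\label{eq:upper-cut}
\end{align}
\end{theorem}

The proof is given in Subsection~\ref{sub:upper-proof}.

\subsection{Consequences}

One small relay alphabet limits the advantage, regardless of the other alphabets and of the amount of entanglement. For instance, if the relay transmits one bit or observes one bit, then $\CET\leq2\,\Cun+2$. Theorem~\ref{thm:largest} below shows that the factor $N$ in \eqref{eq:upper-bc} and \eqref{eq:upper-cap} is optimal.

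\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sub:upper-proof}

Let $K=|\mathcal X_r|$ and $L=|\mathcal Y_r|$, and fix a code. By Fano's inequality, it suffices to bound $\frac1nI(M;Y^n)$. When the time $i$ is fixed, we write $X,S,X_r,Y$ for $X_i,Y_{r,i},X_{r,i},Y_i$.

\subsubsection{Information increment}
We begin with a telescoping argument, as in the unit-delay converse of \cite{MP}. Let $\Omega_i=(G_{i-1},Y^{i-1})$. Alice's measurement does not change the reduced state of $G_0$, hence $I(M;\Omega_1)=0$. Also, $I(M;Y^n)\leq I(M;\Omega_{n+1})$. The system $G_iY^{i-1}SX_r$ is obtained from $\Omega_iS$ by the relay's operation. Thus,
\begin{align}
I(M;\Omega_{i+1})&\leq I(M;G_iY^{i-1}SX_r)+I(M;Y|G_iY^{i-1}SX_r)\nonumber\\
&\leq I(M;\Omega_i)+I(M;S|\Omega_i)+I(M;Y|G_iY^{i-1}SX_r)\,.
\end{align}
By strong subadditivity and the memoryless property,
\begin{align}
H(S|M\Omega_i)&\geq H(S|XM\Omega_i)=H(S|X)\,,\\
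H(Y|MG_iY^{i-1}SX_r)&\geq H(Y|XMG_iY^{i-1}SX_r)=H(Y|XSX_r)\,.
\end{align}
Furthermore, $H(Y|G_iY^{i-1}SX_r)\leq H(Y|SX_r)$. Hence, $I(M;\Omega_{i+1})-I(M;\Omega_i)$ is at most
\begin{align}
J\equiv H(S|\Omega_i)-H(S|X)+I(X;Y|SX_r)\,.
\end{align}
To prove \eqref{eq:upper-bc}, we show that $J\leq K\,\Ibc$ and $J\leq L\,\Ibc$.

\subsubsection{Relay inputs}
Let $P_{b,s}=P_{Y|XX_rY_r}(\cdot|\cdot,b,s)$, and let $p$ be the joint PMF of $(X,S,X_r)$. For $b\in\mathcal X_r$, evaluate the broadcast cut with the input $p_X$ and the constant relay function $b$. This gives
\begin{align}
\Ibc&\geq I(X;S)+\sum_sp(s)\,I(p_{X|S=s},P_{b,s})\nonumber\\
&\geq I(X;S)+\sum_sp(s,b)\,I(X;Y|S=s,X_r=b)\,.
\end{align}
The second line uses $p_{X|S=s}=\sum_{b'}p(b'|s)\,p_{X|S=s,X_r=b'}$, together with the concavity and nonnegativity of mutual information. Summing over $b$, we obtain $K\,\Ibc\geq I(X;S)+I(X;Y|SX_r)\geq J$.

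\subsubsection{Relay observations}
Fix $s\in\mathcal Y_r$. Consider a modified experiment, in which the relay applies $\mathcal L^{(i)}_s$ at time $i$ whatever it observes. Let $B_s$ be its outcome, and $Y^{(s)}$ the resulting channel output. This experiment has three properties.
\begin{itemize}
\item The variables $B_s$ and $S$ are independent given $X$. Conditioned on $B_s=b$, the experiment is thus a classical channel use with the constant relay function $b$ and the input PMF $p_{X|B_s=b}$.
\item Since $B_s$ is obtained from $\Omega_i$ alone, $H(S|B_s)\geq H(S|\Omega_i)$.
\item On the event $S=s$, the modified and the actual experiments coincide.
\end{itemize}
The first and third properties give
\begin{align}
\Ibc\geq I(X;SY^{(s)}|B_s)\geq I(X;S|B_s)+p(s)\,I(X;Y|X_r,S=s)\,.
\label{eq:one-s}
\end{align}
The first and second give $I(X;S|B_s)\geq H(S|\Omega_i)-H(S|X)$. Use this for one value of $s$, and $I(X;S|B_s)\geq0$ for the others. Summing \eqref{eq:one-s} over $s$ then yields $L\,\Ibc\geq J$, and \eqref{eq:upper-bc} follows.

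\subsubsection{Comparison with the unassisted capacity}
Since $I(X;YY_r)\leq I(X;Y)+\log L$, the bound \eqref{eq:instantaneous} implies $\Ibc\leq\Cun+\log L$. This proves \eqref{eq:upper-cap} when $N=L$.

For the case $N=K$, let $V=(M,Y^{i-1},X_i)$, and note that $I(M;Y_i|Y^{i-1})\leq I(V;Y_i)$. Given a value $v$ whose last component is $x$, the output $Y_i$ has the PMF
\begin{align}
\nu_v(y)=\sum_{s,b}P_{Y_r|X}(s|x)\,p(b|s,v)\,P_{Y|XX_rY_r}(y|x,b,s)\,,
\label{eq:nu}
\end{align}
for some conditional PMF $p(b|s,v)$. Let $\overline W$ be the average of $W(\cdot|\cdot,t)$ over the $K$ constant functions $t$. By convexity and \eqref{eq:instantaneous}, its capacity is at most $\Cun$. Its capacity-achieving output PMF $r$ therefore satisfies $D(\overline W(\cdot|x)\|r)\leq\Cun$ for all $x$.

Since $p(b|s,v)\leq1$, we have $\nu_v\leq K\,\overline W(\cdot|x)$. Hence, $\overline W(\cdot|x)=\frac1K\nu_v+(1-\frac1K)\nu'$ for some PMF $\nu'$. The quantity
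\begin{align}
\tfrac1KD(\nu_v\|r)+\left(1-\tfrac1K\right)D(\nu'\|r)-D(\overline W(\cdot|x)\|r)
\end{align}
is the mutual information between a sample from this mixture and the index of its component. It is at most $h_2(1/K)\leq\log K$. Thus, $I(V;Y_i)\leq\max_vD(\nu_v\|r)\leq K(\Cun+\log K)$, which completes the proof of \eqref{eq:upper-cap}.

\subsubsection{Comparison with the cutset bound}
The PMF \eqref{eq:nu} is a mixture of the PMFs $W(\cdot|x,t)$, with weights $\prod_sp(t(s)|s,v)$. By data processing, $\CET\leq\max_{p_{XT}}I(p_{XT},W)$. Now, time-share between two modes. With probability $\frac1{N+1}$, use a maximizing $p_{XT}$. With probability $\frac N{N+1}$, use a pair $(p_X,t)$ that attains $\Ibc$. Let $U$ consist of the mode and the relay function. Then,
\begin{align}
I(UX;Y)\geq\frac{\CET}{N+1}\,,\qquad I(X;YY_r|U)\geq\frac{N\,\Ibc}{N+1}\geq\frac{\CET}{N+1}\,.
\end{align}
This proves \eqref{eq:upper-cut}.\qed

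\section{Positive Result: The Exact Advantage}
\label{sec:exact}

\subsection{Magic-Square Relay Channel}

The magic-square game has $\mathcal Q_0=\mathcal Q_1=[3]$ and $\mathcal A_0=\mathcal A_1=\{0,1\}^3$. A play wins if $a_0$ has even parity, $a_1$ has odd parity, and $a_0[q_1]=a_1[q_0]$. It is a pseudo-telepathy game \cite{BBT}, so $\CET=\log3$.

\begin{theorem}[Exact entanglement advantage]
\label{thm:magic}
The magic-square relay channel has
\begin{align}
\Cun=\log\left(2+7\cdot3^{-18/7}\right),
\end{align}
hence $\CET/\Cun=1.2459\ldots$ At every rate above $\Cun$, the probability of correct decoding without assistance decays exponentially in the blocklength.
\end{theorem}

We derive this from a result on general games. Let $d=|\mathcal Q_0|$, $L=|\mathcal Q_1|$, and $\epsilon=1/L$. The output entropy for a losing probability $\lambda$ is
\begin{align}
\eta(\lambda)=H\left(1-\lambda+\tfrac\lambda d,\tfrac\lambda d,\ldots,\tfrac\lambda d\right),
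\end{align}
where the PMF has $d$ entries. This function is concave and increasing on $[0,1]$, with $\eta(0)=0$ and $\eta(1)=\log d$. Define
\begin{align}
c=\frac{\eta(\epsilon)}{1-\epsilon+\epsilon/d}\,,\qquad\Gamma(d,L)=\log\left(d-1+2^{-c}\right).
\label{eq:Gamma}
\end{align}

\begin{theorem}
\label{thm:games}
Consider the relay channel based on a game with $d,L\geq3$ and no perfect classical strategy.
\begin{enumerate}
\item For every $R>\Gamma(d,L)$, there is $E>0$ such that every unassisted code of length $n$ and rate at least $R$ decodes correctly with probability at most $2^{-nE}$. In particular, $\Cun\leq\Gamma(d,L)$.
\item If some classical strategy loses on exactly one question pair, then $\Cun=\Gamma(d,L)$.
\end{enumerate}
\end{theorem}

The proofs are given in Subsections~\ref{sub:classical} and \ref{sub:achievable}.

\begin{remark}
Among pseudo-telepathy games with given $d,L\geq3$, the smallest value of $\CET-\Cun$ is exactly $\log d-\Gamma(d,L)$. Part~1 gives the lower bound. By part~2, it is attained by adding to the magic-square game questions on which every play wins.
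\end{remark}

\subsection{Classical Bound}
\label{sub:classical}

\subsubsection{Independent inputs}
For the channel $W$ in \eqref{eq:W}, let
\begin{align}
\Iind=\max_{p_X\times p_T}I(XT;Y)\,.
\end{align}

\begin{proposition}
\label{prop:independent}
Suppose that $P_{Y_r|X}(\cdot|x)$ does not depend on $x$. For every $R>\Iind$, there is $E>0$ such that every unassisted code of length $n$ and rate at least $R$ decodes correctly with probability at most $2^{-nE}$.
\end{proposition}

The weaker claim $\Cun\leq\Iind$ follows by the argument for MACs with independent causal states \cite[Th.~5]{Jafar}. At time $i$, the relay applies to $Y_{r,i}$ a function $T_i$ that is determined by $Y_r^{i-1}$. Hence, $T_i$ is independent of $X_i$, and $I(M;Y^n)\leq\sum_iI(X_iT_i;Y_i)\leq n\Iind$. The exponential statement is proved in Appendix~\ref{app:strong}.

It remains to show that $\Iind\leq\Gamma\equiv\Gamma(d,L)$.

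\subsubsection{Loss weights}
Identify $\mathcal Q_0$ with $[d]$, and let $X=(Q_0,A_0)$ and $T$ be independent. Let $\ell(j,a,t)$ be the fraction of questions $q_1$ for which $(j,q_1,a,t(q_1))\notin\mathscr G$. Given $X=(j,a)$ and $T=t$, the output is drawn uniformly with probability $\ell(j,a,t)$, and equals $j$ otherwise.

For each $j\in[d]$, draw an answer $A^{(j)}\sim p_{A_0|Q_0}(\cdot|j)$, with an arbitrary choice if $\Pr(Q_0=j)=0$. Take these answers to be jointly independent of $T$, and set
\begin{align}
\Lambda_j=\ell(j,A^{(j)},T)\in\{0\}\cup[\epsilon,1]\,.
\end{align}
Since $X$ and $T$ are independent, $\Lambda_j$ has the law of $\ell(Q_0,A_0,T)$ given $Q_0=j$.

Every realization of $(A^{(1)},\ldots,A^{(d)},T)$ is a classical strategy, so at least one $\Lambda_j$ is positive. Hence, $\sum_j\Pr(\Lambda_j>0)\geq1$, and we can choose weights $\theta_j$ such that
\begin{align}
0\leq\theta_j\leq\Pr(\Lambda_j>0)\,,\qquad\sum_{j=1}^d\theta_j=1\,.
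\label{eq:theta}
\end{align}

\subsubsection{Output distribution}
Let $\kappa=(1-\epsilon)c$. By \eqref{eq:Gamma},
\begin{align}
\eta(\epsilon)=\kappa+\epsilon c/d\,.
\label{eq:kappa}
\end{align}

\begin{lemma}
\label{lem:chord}
If $d,L\geq3$, then
\begin{enumerate}
\item $2^{-\kappa\theta/(1-\epsilon\theta)}\leq1-\theta+\theta\,2^{-c}$ for all $\theta\in[0,1]$, and
\item $\kappa+c/d\leq\log d$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:chord}. Define
\begin{align}
c_j=\frac{\kappa\theta_j}{1-\epsilon\theta_j}\,,\qquad r(j)=2^{-\Gamma-c_j}\,,\qquad j\in[d]\,.
\label{eq:cj}
\end{align}
By part~1 of the lemma and \eqref{eq:theta}, $\sum_j2^{-c_j}\leq d-1+2^{-c}=2^\Gamma$. Thus, $\sum_jr(j)\leq1$, which implies $H(Y)\leq\E[-\log r(Y)]$. Moreover, $c_j\leq c\,\theta_j$, so the average of $c_1,\ldots,c_d$ is at most $c/d$. Subtracting $H(Y|XT)=\E\,\eta(\ell(Q_0,A_0,T))$, we obtain
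\begin{align}
I(XT;Y)\leq\Gamma+\sum_{j=1}^d\Pr(Q_0=j)\,\E\,\psi_j(\Lambda_j)\,,
\label{eq:dual}
\end{align}
where
\begin{align}
\psi_j(\lambda)=(1-\lambda)c_j+\lambda c/d-\eta(\lambda)\,.
\end{align}

\subsubsection{Bound for each question}
We have $\psi_j(0)=c_j$. By \eqref{eq:kappa} and part~2 of Lemma~\ref{lem:chord},
\begin{align}
\psi_j(\epsilon)=(1-\epsilon)c_j-\kappa\,,\qquad\psi_j(1)=c/d-\log d\leq-\kappa\leq\psi_j(\epsilon)\,.
\end{align}
As $\psi_j$ is convex, it follows that $\psi_j(\lambda)\leq c_j-(\epsilon c_j+\kappa)$ throughout $[\epsilon,1]$. Therefore,
\begin{align}
\E\,\psi_j(\Lambda_j)\leq c_j-\Pr(\Lambda_j>0)(\epsilon c_j+\kappa)\leq c_j-\theta_j(\epsilon c_j+\kappa)=0\,,
\end{align}
where the equality is \eqref{eq:cj}. By \eqref{eq:dual}, $\Iind\leq\Gamma$. Part~1 of Theorem~\ref{thm:games} now follows from Proposition~\ref{prop:independent}.

\subsection{Classical Achievable Rate}
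\label{sub:achievable}

We extend the instantaneous-relaying calculation of \cite{MP} to general $d$ and $L$. Let the transmitters use a strategy that loses on one question pair, say with $q_0=d$. In the resulting channel from $Q_0$ to $Y$, the inputs $j<d$ are noiseless, and the input $d$ has losing probability $\epsilon$.

Consider the PMF $r^*$ given by $r^*(j)=2^{-\Gamma}$ for $j<d$ and $r^*(d)=2^{-\Gamma-c}$. It is the output PMF for the input
\begin{align}
\pi_d=\frac{r^*(d)}{1-\epsilon+\epsilon/d}\,,\qquad\pi_j=2^{-\Gamma}-\frac{\epsilon}{d}\,\pi_d\quad(j<d)\,.
\end{align}
These numbers sum to one, and they are nonnegative because $\epsilon/d\leq1-\epsilon+\epsilon/d$. The output PMF of each noiseless input has divergence $\Gamma$ from $r^*$. For the input $d$, the divergence is $\Gamma+(1-\epsilon+\epsilon/d)c-\eta(\epsilon)=\Gamma$ as well. Hence, $I(Q_0;Y)=\Gamma$, and \eqref{eq:instantaneous} completes the proof of Theorem~\ref{thm:games}.

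In the magic-square game, let Alice answer $000$, $000$, $110$ to her three questions, and let the relay always answer $001$. This strategy loses only on the pair $(3,3)$. For $d=L=3$,
\begin{align}
\eta(\tfrac13)=2\log3-\tfrac79\log7\,,\qquad c=\tfrac97\,\eta(\tfrac13)=\tfrac{18}7\log3-\log7\,.
\end{align}
Thus, $2^{-c}=7\cdot3^{-18/7}$, and Theorem~\ref{thm:magic} follows.\qed

\section{Positive Result: The Largest Advantage}
\label{sec:largest}

\subsection{Optimality of the Factor $N$}

\begin{theorem}[Largest entanglement advantage]
\label{thm:largest}
Let $N\geq2$ be an integer, $\delta\in(0,1)$, and $R_0>0$. There is a game-based relay channel with $|\mathcal Y_r|=N\leq|\mathcal X_r|$, and another with $|\mathcal X_r|=N\leq|\mathcal Y_r|$, each of which satisfies
\begin{align}
\CET\geq(N-\delta)\,\Ibc+R_0\,.
\label{eq:largest}
\end{align}
\end{theorem}

By \eqref{eq:cutset}, the same inequality holds with $\Icut$ or $\Cun$ in place of $\Ibc$. Consider the class of channels with $|\mathcal X_r|\leq N$, or the class with $|\mathcal Y_r|\leq N$. On either class, Theorems~\ref{thm:upper} and \ref{thm:largest} give
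\begin{align}
\sup\frac{\CET}{\Ibc}=N\,,\qquad\lim_{R\to\infty}\ \sup_{\CET\geq R}\ \frac{\CET}{\Cun}=N\,,\qquad N\leq\sup\frac{\CET}{\Icut}\leq N+1\,,
\end{align}
where channels with a zero denominator are excluded.

The proof of Theorem~\ref{thm:largest} occupies the next three subsections.

\subsection{Question Selection}

A small classical winning probability does not by itself imply a small capacity, because Alice chooses her own questions. We therefore control the number of questions on which she can do well. For a game and a relay function $t$, let
\begin{align}
v_t(q)=\max_{a_0}\Pr\big((q,Q_1,a_0,t(Q_1))\in\mathscr G\big)\,,
\end{align}
where $Q_1$ is uniform on $\mathcal Q_1$.

\begin{lemma}
\label{lem:selection}
Let $\alpha,\beta,\gamma,\zeta>0$. Suppose that for all large $m$, there is a game $\mathscr G_m$ such that
\begin{enumerate}
\item there are at most $e^{\zeta m}$ relay functions,
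\item for every relay function $t$, the fraction of questions $q\in\mathcal Q_0$ with $v_t(q)>\beta$ is at most $e^{-2\gamma m}$, and
\item some entangled strategy wins with probability at least $\alpha$ for every $q\in\mathcal Q_0$, when $Q_1$ is uniform.
\end{enumerate}
Let $d=\lfloor e^{\gamma m}\rfloor$ and $k_0=\lfloor\zeta/\gamma\rfloor+1$. Then, for all large $m$, there is a game-based relay channel with the same relay alphabets as $\mathscr G_m$ such that
\begin{align}
\CET\geq\alpha\log d-1\,,\qquad\Ibc\leq\beta\log d+\log k_0+2\,.
\end{align}
\end{lemma}

\begin{proof}
We use the random-coding argument for list decoding \cite{ZP}. Draw $q^{(1)},\ldots,q^{(d)}$ independently and uniformly from $\mathcal Q_0$. Call $j\in[d]$ \emph{good for $t$} if $v_t(q^{(j)})>\beta$. The probability that some $t$ has at least $k_0$ good indices is at most
\begin{align}
e^{\zeta m}\,d^{k_0}\,e^{-2\gamma mk_0}\leq e^{(\zeta-\gamma k_0)m}<1\,.
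\end{align}
Fix a realization where this does not occur. Consider the game in which Alice's question is $j\in[d]$, and the play is judged as in $\mathscr G_m$ with the question $q^{(j)}$. We use the relay channel based on this game.

Suppose that the transmitters apply the entangled strategy with a fresh state in every channel use. They induce a memoryless channel on $[d]$, whose output equals its input with probability at least $\alpha$. By Fano's inequality, a uniform input achieves at least $\alpha\log d-1$.

For the broadcast cut, fix $t$ and $p_X$. Let $F$ indicate a winning play, and let $Z$ indicate that $Q_0$ is good for $t$. Since $Y_r$ is independent of $X$,
\begin{align}
I(X;YY_r)=I(X;Y|Y_r)\leq2+I(X;Y|Y_rFZ)\,.
\end{align}
Given $F=0$, the output is independent of $(X,Y_r)$, and contributes nothing. Given $F=Z=1$, the output is a good index, and contributes at most $\log k_0$. The remaining event, $F=1$ and $Z=0$, has probability at most $\beta$, and contributes at most $\beta\log d$.
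\end{proof}

As $m\to\infty$, the size $d$ grows and $k_0$ stays fixed. Hence, \eqref{eq:largest} holds for large $m$ whenever $\alpha/\beta>N-\delta$. We now construct two families of games with this property.

\subsection{A Relay With $N$ Observations}

In the CHSH game, the players receive bits $x,y$, and win if their answer bits satisfy $a\oplus b=xy$. There is an entangled strategy that wins with probability $\cos^2(\pi/8)>0.85$ on every question pair \cite{CHTW}. We place $m$ copies of this game on each edge of the complete graph on $[N]$.

\subsubsection{The game}
Alice's question is $q\in\{0,1\}^m$. She answers with a string $a^e\in\{0,1\}^m$ for every edge $e$. The relay's question is a vertex $s\in[N]$. It answers with $N-1$ strings $b^e\in\{0,1\}^m$, one for each edge that contains $s$. Let $\sigma(e,s)=0$ if $s$ is the smaller endpoint of $e$, and $\sigma(e,s)=1$ otherwise. The play wins if
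\begin{align}
\mathrm{wt}\big(a^e\oplus b^e\oplus\sigma(e,s)\,q\big)\leq m/5\qquad\text{for every edge }e\ni s\,,
\label{eq:chsh}
\end{align}
where $\mathrm{wt}$ is the Hamming weight. There are $2^{mN(N-1)}$ relay functions, so condition~1 of Lemma~\ref{lem:selection} holds.

\subsubsection{Given entanglement}
For each edge $e$ and coordinate $i$, the players run an independent CHSH strategy. Alice uses the question $q_i$. The relay uses $\sigma(e,s)$ if $s\in e$, and ignores the other edges. For $e\ni s$, the bits of the string in \eqref{eq:chsh} are independent, and each equals $1$ with probability below $0.15$. By Hoeffding's inequality, the players win with probability at least $1-Ne^{-m/200}$, for every $q$ and $s$. Condition~3 thus holds for any $\alpha<1$ and large $m$.

\subsubsection{Classical bound}
Fix $t$, and suppose that $v_t(q)>1/N$. Then, a single answer of Alice wins at two vertices $s<s'$. Let $e=\{s,s'\}$, and let $b$ and $b'$ be the strings assigned to $e$ by $t(s)$ and $t(s')$. By \eqref{eq:chsh} and the triangle inequality,
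\begin{align}
\mathrm{wt}(q\oplus b\oplus b')\leq\mathrm{wt}(a^e\oplus b)+\mathrm{wt}(a^e\oplus b'\oplus q)\leq2m/5\,.
\end{align}
Hence, $q$ lies in one of $\binom N2$ Hamming balls of radius $2m/5$, whose centers depend only on $t$. By Hoeffding's inequality, these balls cover a fraction at most $\binom N2e^{-m/50}$ of the questions. Condition~2 holds with $\beta=1/N$ and $\gamma=1/200$, for large $m$. Taking $\alpha>1-\delta/N$ gives the first channel in Theorem~\ref{thm:largest}.

\subsection{A Relay With $N$ Inputs}

\subsubsection{Repeated magic square}
We start from the line-cell version of the magic-square game \cite{CHTW}. The first player receives one of the six lines of a $3\times3$ square, chosen uniformly. She assigns bits to its cells, with even parity for a row and odd parity for a column. The second player receives a uniform cell on that line, and must output the bit assigned to it. Entangled players can win with certainty. Classical players cannot, since no table satisfies all six parity constraints.

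Let $\omega_k>0$ be the largest classical probability of winning $k$ independent instances played in parallel. Raz's theorem \cite{Raz} states that, for any finite two-player game with classical winning probability below one, this probability decays exponentially in $k$. Hence, $\omega_k\to0$.

\subsubsection{Hashing the answer}
Define a new game with independent uniform questions. Alice receives a tuple $u$ of $k$ lines, and answers with a tuple $a$ of $k$ assignments. The relay receives a tuple $z$ of $k$ cells and a function $\varphi:\{0,1\}^k\to[N]$, and answers with $b\in[N]$. The play wins if each cell of $z$ lies on the corresponding line of $u$, the assignments have the correct parities, and
\begin{align}
b=\varphi(a[z])\,,
\end{align}
where $a[z]\in\{0,1\}^k$ lists the bits assigned to the cells of $z$.

For every $u$, the cells lie on the lines with probability $3^{-k}$. On this event, an entangled relay obtains $a[z]$ and applies $\varphi$. Entangled players thus win with probability $3^{-k}$ for every $u$.

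\begin{lemma}
\label{lem:hash}
In this game, $\E_u\,v_t(u)\leq3^{-k}\left(\frac1N+\sqrt{\omega_k}\right)$ for every relay function $t$.
\end{lemma}

\begin{proof}
The argument is an orthogonality estimate of the kind associated with hard-core predicates \cite{GL}. For $w\in\{0,1\}^k$, let
\begin{align}
\chi_z(w)=\Pr_\varphi\big(t(z,\varphi)=\varphi(w)\big)-\tfrac1N\,.
\end{align}
Consider $\mathbb R^N$-valued functions of $\varphi$, with the inner product $\E_\varphi\langle f(\varphi),g(\varphi)\rangle$. Let $\mathbf e_1,\ldots,\mathbf e_N$ be the standard basis. The functions $f_w(\varphi)=\mathbf e_{\varphi(w)}-\frac1N\mathbf 1$ have norm at most one. They are orthogonal, since they are independent and have zero mean. The function $g(\varphi)=\mathbf e_{t(z,\varphi)}$ has norm one, and its inner product with $f_w$ is $\chi_z(w)$. By Bessel's inequality, $\sum_w\chi_z(w)^2\leq1$.

Let $a(u)$ be an answer with the correct parities that attains $v_t(u)$. Then,
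\begin{align}
\E_u\,v_t(u)=3^{-k}\left(\tfrac1N+\E\,\chi_z(a(u)[z])\right),
\label{eq:hash}
\end{align}
where $(u,z)$ on the right is distributed as in the repeated line-cell game. In that game, let the first player answer $a(u)$, and let the second answer each $w$ with probability at least $\chi_z(w)^2$. This is a mixture of classical strategies, hence $\E\big[\chi_z(a(u)[z])^2\big]\leq\omega_k$. The lemma follows from \eqref{eq:hash} and the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Testing one copy out of $m$}
In the game $\mathscr G_m$, Alice receives $q=(u_1,\ldots,u_m)$, and answers all $m$ questions. The relay receives a uniform triple $(i,z,\varphi)$ with $i\in[m]$, and answers with $b\in[N]$. Only the $i$th copy of the hashed game is tested.

The relay has $m\,9^kN^{2^k}$ questions, so condition~1 of Lemma~\ref{lem:selection} holds with a constant $\zeta$ that depends only on $k$ and $N$. Using a separate entangled state for each copy gives condition~3 with $\alpha=3^{-k}$.

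A relay function for $\mathscr G_m$ is a tuple $t=(t_1,\ldots,t_m)$ of relay functions for the hashed game, and
\begin{align}
v_t(q)=\frac1m\sum_{i=1}^mv_{t_i}(u_i)\,.
\end{align}
For uniform $q$, the terms are independent. By Lemma~\ref{lem:hash} and Hoeffding's inequality with $\tau=3^{-k}\sqrt{\omega_k}$, condition~2 holds with
\begin{align}
\beta=3^{-k}\left(\tfrac1N+2\sqrt{\omega_k}\right),\qquad\gamma=\tau^2\,.
\end{align}
Since $\alpha/\beta\to N$ as $k\to\infty$, we may fix $k$ such that $\alpha/\beta>N-\delta$, and then take $m$ large. This gives the second channel in Theorem~\ref{thm:largest}.\qed

\section{Summary and Discussion}
\label{sec:summary}

\subsection{Summary}

For the magic-square relay channel, instantaneous relaying is optimal without assistance, and entanglement raises the capacity by $24.59\ldots\%$. For general zero-delay relay channels, the smaller relay alphabet controls the advantage. Its size $N$ is the supremum of the ratio between the assisted capacity and the broadcast-cut bound. In the limit of large capacity, it is also the supremum of the ratio between the assisted and unassisted capacities.

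\subsection{Converse Methods}

Theorem~\ref{thm:magic} cannot be obtained by evaluating the cutset bound more accurately. To see this, let $U$ be uniform on $[3]$. Given $U=u$, use a magic-square strategy that loses on a single cell of row $u$. Let Alice choose that row with probability $\frac14$, and each other row with probability $\frac38$. Then,
\begin{align}
I(UX;Y)&=\log3-\tfrac14\,\eta(\tfrac13)\simeq1.338\,,\\
I(X;YY_r|U)&=\tfrac23H\left(\tfrac38,\tfrac38,\tfrac14\right)+\tfrac13\left[H\left(\tfrac{11}{24},\tfrac{11}{24},\tfrac1{12}\right)-\tfrac14\log3\right]\simeq1.352\,.
\end{align}
Thus, $\Cun<1.33<\Icut$. The cutset bound lets Alice's input depend on the relay function, whereas in an actual unassisted code the two are independent.

\subsection{Future Directions}

The supremum of $\CET/\Icut$ is located here only within $[N,N+1]$. Because of the additive term in \eqref{eq:upper-cap}, our results also leave open the largest ratio $\CET/\Cun$ among channels of small capacity. The channels in Theorem~\ref{thm:largest} rely on a random choice of questions and have large alphabets, so small explicit examples would be useful. Finally, we have not determined the unassisted capacity for games in which every classical strategy loses on two or more question pairs.

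\appendices

\section{Proof of Lemma~\ref{lem:chord}}
\label{app:chord}

Both claims are unchanged when the base $2$ is replaced by $e$ throughout. In this appendix, $\eta$, $h_2$, $c$, and $\kappa$ are measured in nats. We write $\eta_d$ to show the dependence on $d$. Note that
\begin{align}
\eta_d(\epsilon)=h_2(p)+p\ln(d-1)\,,\qquad p=\epsilon\left(1-\tfrac1d\right)\leq\tfrac13\,.
\label{eq:eta}
\end{align}
Hence, $\eta_d(\epsilon)$ increases with $d$, and
\begin{align}
\kappa=\frac{(1-\epsilon)\,\eta_d(\epsilon)}{1-\epsilon+\epsilon/d}\geq\frac{1-\epsilon}{1-2\epsilon/3}\,\eta_3(\epsilon)\,.
\label{eq:kappa-lower}
\end{align}
We will use the values
\begin{align}
\eta_3(\tfrac13)=\ln9-\tfrac79\ln7=0.6837\ldots\,,\qquad\eta_3(\tfrac14)=\ln12-\tfrac56\ln10=0.5660\ldots
\end{align}

\subsection{Chord Inequality}

Let $g(\theta)=\exp(-\kappa\theta/(1-\epsilon\theta))$. Since $g(0)=1$ and $g(1)=e^{-c}$, part~1 states that $g$ lies below its chord on $[0,1]$. We have $g'(0)=-\kappa$, and
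\begin{align}
g''(\theta)=\frac{\kappa\,g(\theta)}{(1-\epsilon\theta)^4}\,\big[\kappa-2\epsilon(1-\epsilon\theta)\big]\,.
\label{eq:second}
\end{align}

Suppose that $L\geq4$. By concavity, $\eta_3(\epsilon)\geq4\epsilon\,\eta_3(\frac14)$, and the last fraction in \eqref{eq:kappa-lower} is at least $\frac9{10}$. Thus, $\kappa\geq3.6\cdot0.56\,\epsilon>2\epsilon$. By \eqref{eq:second}, $g$ is convex, and the claim follows.

Suppose that $L=3$. Then, $c=\frac32\kappa$, and \eqref{eq:kappa-lower} gives $\kappa\geq\frac67\eta_3(\frac13)>0.585$. The function $x+e^{-3x/2}$ increases for $x\geq0.3$, and its value at $0.585$ is $1.0008\ldots$ Therefore,
\begin{align}
\kappa\geq1-e^{-c}\,.
\label{eq:slope}
\end{align}
The bracket in \eqref{eq:second} increases with $\theta$. Hence, there is $\theta_0\in[0,1]$ such that $g$ is concave on $[0,\theta_0]$ and convex on $[\theta_0,1]$. On the first interval, $g(\theta)\leq1-\kappa\theta$, which lies below the chord by \eqref{eq:slope}. On the second interval, the required inequality holds at both endpoints, and hence everywhere by convexity.

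\subsection{Endpoint Inequality}

By \eqref{eq:kappa}, $\kappa\leq\eta_d(\epsilon)$ and
\begin{align}
\kappa+\frac cd=\eta_d(\epsilon)+\frac\kappa d\leq\left(1+\frac1d\right)\eta_d(\tfrac13)\,.
\end{align}
For $d=3$, the right side is less than $0.92<\ln3$. For $d\geq4$, \eqref{eq:eta} gives $\eta_d(\frac13)\leq h_2(\frac13)+\frac13\ln d<0.64+\frac13\ln d$. The right side is then less than $0.8+\frac5{12}\ln d$. This is at most $\ln d$, since $\frac7{12}\ln4>0.8$.\qed

\section{Proof of Proposition~\ref{prop:independent}}
\label{app:strong}

We combine the wringing method of Dueck \cite{Dueck} and Ahlswede \cite{Ahlswede} with a change of measure, as in \cite{TW}.

\subsection{Change of Measure}

Write $S_i=Y_{r,i}$, and let $P$ be the law of $(M,S^n,Y^n)$ under an unassisted code of rate at least $R$. Under $P$, the message is independent of $S^n$. The input $X_i$ is a function of $M$, and the relay function $T_i$ is a function of $S^{i-1}$. Given $F_i=(M,S^{i-1},Y^{i-1})$, the output $Y_i$ has the PMF $W(\cdot|X_i,T_i)$.

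Suppose that the code decodes correctly with probability at least $2^{-n\delta^2}$, where $\delta\in(0,1]$. Let $\widetilde P$ be $P$ conditioned on correct decoding. All information quantities and expectations below refer to $\widetilde P$. Since $\widetilde P\leq2^{n\delta^2}P$ pointwise,
\begin{align}
H(M)\geq nR-n\delta^2\,,\qquad I(M;S^n)\leq D(\widetilde P_{MS^n}\|P_M\times P_{S^n})\leq n\delta^2\,.
\label{eq:tilted}
\end{align}
Furthermore, $H(M|Y^n)=0$.

\subsection{Wringing}

Begin with a constant variable $V$. As long as $I(X_i;T_i|V)>\delta$ for some $i$, append $(X_i,T_i)$ to $V$. Since $X_i$ is a function of $M$ and $T_i$ is a function of $S^n$, the chain rule gives
\begin{align}
I(M;S^n|V)\geq I(X_i;T_i|V)+I(M;S^n|VX_iT_i)\,.
\end{align}
By \eqref{eq:tilted}, the process ends after at most $n\delta$ steps. With $\xi=\log(|\mathcal X||\mathcal T|)$, the final variable satisfies
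\begin{align}
H(V)\leq n\xi\delta\,,\qquad I(X_i;T_i|V)\leq\delta\quad\text{for all }i\,.
\label{eq:wringing}
\end{align}

We have $\E\,D(\widetilde P(\cdot|V)\|P)\leq n\delta^2+H(V)\leq n(1+\xi)\delta$. Apply the chain rule for divergence in the order $M,(S_1,Y_1),\ldots,(S_n,Y_n)$, and discard $S_i$ from the term for time $i$. This yields
\begin{align}
n(1+\xi)\delta&\geq\sum_{i=1}^n\E\,D\big(\widetilde P_{Y_i|F_iV}\,\|\,W(\cdot|X_i,T_i)\big)\nonumber\\
&=\sum_{i=1}^nI(F_i;Y_i|X_iT_iV)+\sum_{i=1}^n\E\,D\big(\widetilde P_{Y_i|X_iT_iV}\,\|\,W(\cdot|X_i,T_i)\big)\,.
\label{eq:channel-close}
\end{align}

\subsection{Single-Letter Bound}

By \eqref{eq:tilted} and \eqref{eq:wringing},
\begin{align}
nR-n(1+\xi)\delta\leq H(M|V)=I(M;Y^n|V)\leq\sum_{i=1}^nI(F_i;Y_i|V)\,.
\end{align}
Each summand equals $I(X_iT_i;Y_i|V)+I(F_i;Y_i|X_iT_iV)$. Hence, by \eqref{eq:channel-close},
\begin{align}
R\leq\frac1n\sum_{i=1}^nI(X_iT_i;Y_i|V)+2(1+\xi)\delta\,.
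\label{eq:rate}
\end{align}

For a PMF $\mu$ on $\mathcal X\times\mathcal T\times\mathcal Y$, let $\mu^\circ(x,t,y)=\mu_X(x)\mu_T(t)W(y|x,t)$. Then, $I_{\mu^\circ}(XT;Y)\leq\Iind$. Mutual information is bounded and uniformly continuous on the simplex. Thus, there is a constant $B$, depending only on $R$ and the channel, such that for all $\mu$,
\begin{align}
I_\mu(XT;Y)\leq\Iind+\tfrac12(R-\Iind)+B\,\|\mu-\mu^\circ\|_1\,.
\label{eq:continuity}
\end{align}

Let $\mu$ be the law of $(X_i,T_i,Y_i)$ given $V=v$, and average over $i$ and $v$. By \eqref{eq:wringing} and \eqref{eq:channel-close}, the average of $D(\mu\|\mu^\circ)$ is at most $(2+\xi)\delta$. By the Pinsker and Jensen inequalities, the average of $\|\mu-\mu^\circ\|_1$ is at most $\sqrt{2(2+\xi)\delta}$. Substituting \eqref{eq:continuity} into \eqref{eq:rate}, we obtain
\begin{align}
\tfrac12(R-\Iind)\leq B\sqrt{2(2+\xi)\delta}+2(1+\xi)\delta\,.
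\end{align}
This is false for a sufficiently small $\delta>0$, which does not depend on $n$ or on the code. The proposition follows with $E=\delta^2$.\qed

\end{document}
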